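\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Event-Triggered Hamiltonian Flow Solves the Wrong Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time actor--critic methods are meant for systems that act when something happens, but their guarantees typically assume a clock that ignores the state. We ask what the Hamiltonian-flow algorithm CT-SAC learns when a decision is triggered by the state leaving a small neighborhood. We prove that it is inconsistent for \emph{every} bounded convex trigger: for any smooth elliptic dynamics there is a reward for which the error stays bounded away from zero as the trigger shrinks. For symmetric triggers the critic converges to the solution of a different Hamilton--Jacobi--Bellman equation, which we identify, and it can reverse the ranking of actions at every state. The cause is a sharp inequality for Brownian motion. If $T$ is the exit time of any bounded convex neighborhood of the origin in $\R^d$, then $d<\E[|W_T|^2/T]<d+2$. We prove the lower bound by a Li--Yau argument in inverted time. Finally, weighting each sample by its duration restores convergence for general stopping times, and no other continuous weight does so.
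\end{abstract}

\section{Introduction}
A trader rebalances when a price has moved by a set amount. A networked sensor transmits when its reading leaves a tolerance band. A robot replans when it has strayed from its last waypoint. In each case the time between decisions is irregular because the state itself determines it.

Nguyen \cite{nguyen} proposes CT-SAC for such event-driven problems. The method estimates the advantage rate $q$ by dividing a temporal difference by the observed holding time $U$, and moves the value function along the resulting Hamiltonian flow. Its theory for random holding times \cite[Appendix G]{nguyen} takes $U$ independent of the state, and its experiments draw $U$ from an external clock. This leaves open the case that motivates the method: \emph{what does it learn when the decisions really are triggered by events?}

Division by $U$ gives extra influence to paths that trigger early. For a scalar Brownian motion and a centered interval, this is known to inflate the estimated variance by a factor of about $1.83$ \cite{chofrees,ads}. A designer, however, is free to choose the shape and the center of the trigger region. Consistency imposes only finitely many moment conditions on this infinite-dimensional choice, so one might expect some shape to work. Indeed a suitably perforated disc does work. We show that no convex shape does, in any dimension.

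\textbf{Contribution.} We obtain three groups of results.

(1) For the Brownian exit time $T$ of a bounded convex set, we show that the density of $W_T/\sqrt T$ relative to the standard Gaussian increases along rays. We prove the sharp bounds $d<\E[|W_T|^2/T]<d+2$, and a dimension-free gap above $d$ for symmetric sets.

(2) We deduce that CT-SAC is inconsistent under every bounded convex trigger, allowing both drift and volatility to be controlled. For symmetric triggers we find the control problem that it solves instead, with second-order rates for both the value and the advantage rate.

(3) We prove that weighting the critic loss by $U$ makes the algorithm converge for general stopping times. This needs neither the independence nor the condition $\E[1/U]<\infty$ used in \cite{nguyen}. The weight is classical in form. We show that it is the only one that works.

\textbf{Organization.} Section~\ref{sec:prelim} recalls the control problem and the critic update. Section~\ref{sec:form} introduces event triggers and the weighted algorithm. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:ex} gives examples. Appendix~\ref{app:related} discusses earlier work. Appendices~\ref{app:prelim}--\ref{app:ex} contain the complete proofs.

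\section{Preliminaries}\label{sec:prelim}
\subsection{Controlled diffusions and Hamiltonians}
The state follows $dX_t=b(X_t,a_t)\,dt+\sigma(X_t,a_t)\,dW_t$ in $\R^d$, where $W$ is a $d$-dimensional Brownian motion. The reward rate is $r$, the discount rate is $\beta>0$, and the temperature is $\alpha\ge0$.

\begin{assumption}\label{ass}
The action space $\A$ is a compact metric space with a finite measure $da$ of full support. The functions $b,\sigma,r$ and all their $x$-derivatives are bounded and continuous on $\R^d\times\A$. The matrix $\Sigma=\sigma\sigma^\top$ is uniformly positive definite.
\end{assumption}

This assumption holds throughout. The generator and the advantage rate are
\[
L^aV=b\cdot\nabla V+\tfrac12\Tr(\Sigma\nabla^2V),\qquad q_V=r+L^aV-\beta V .
\]
Actions are aggregated by $\Q(q)(x)=\alpha\log\int_\A e^{q(x,a)/\alpha}da$, or by $\Q(q)(x)=\sup_aq(x,a)$ if $\alpha=0$. The optimal value $V^{(\alpha)}$ is the bounded solution of the Hamilton--Jacobi--Bellman (HJB) equation $\Q(q_V)=0$. For $\alpha>0$ the optimal policy is proportional to $\exp(q_{V^{(\alpha)}}/\alpha)$.

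\subsection{The single-critic update}
A transition starts at $x$ and holds the action $a$ for a time $U>0$. Expectations are conditional on $(x,a)$. With $S_k=\Q(Q_k)$, CT-SAC regresses $Q_{k+1}(x,a)$ on the target
\begin{equation}\label{eq:target}
y_k=(1-\tau)Q_k(x,a)+\tau\Big(S_k(x)+r(x,a)+\frac{e^{-\beta U}S_k(X_U)-S_k(x)}{U}\Big),
\end{equation}
where $\tau$ is the flow step \cite[Algorithm 1]{nguyen}. We study the exact least-squares update, with no sampling or approximation error. If each sample has a weight $w>0$ in the loss, this update is
\begin{equation}\label{eq:update}
Q_{k+1}=(1-\tau)Q_k+\tau\big(S_k+q^w_{S_k}\big),\qquad
q^w_V=r+\frac1{\E w}\,\E\Big[w\,\frac{e^{-\beta U}V(X_U)-V(x)}{U}\Big].
\end{equation}
The original algorithm has $w=1$.

\section{Formulation}\label{sec:form}
\subsection{Event-triggered holding times}
A \emph{convex trigger} is a bounded open convex set $D\subset\R^d$ containing $0$. It is \emph{symmetric} if $D=-D$. At threshold $\delta>0$, the next decision is taken at
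\begin{equation}\label{eq:trigger}
U=\inf\{t:X_t-x\notin\delta D\}.
\end{equation}
Write $q_V^\delta$ for the rate in \eqref{eq:update} with this $U$ and $w=1$. For small $\delta$ and $\tau\le c\delta^2$, the iteration converges geometrically from every bounded $Q_0$ (Lemmas~\ref{lem:flow} and~\ref{lem:smooth}). Its limit is $V_\delta+q^\delta_{V_\delta}$, where $V_\delta$ is the unique bounded solution of $\Q(q_V^\delta)=0$. The question is whether $V_\delta\to V^{(\alpha)}$ as $\delta\to0$.

\subsection{The generator seen by the critic}
The rescaled path $Y_t=(X_{\delta^2t}-x)/\delta$ starts at $0$ and has generator
\begin{equation}\label{eq:G}
\mathcal G=\tfrac12\Tr\big(\Sigma(x+\delta y,a)\nabla_y^2\big)+\delta\,b(x+\delta y,a)\cdot\nabla_y .
\end{equation}
This formula defines $Y$ for all real $\delta$. Let $T$ be its exit time from $D$, so that $U=\delta^2T$. Put
\begin{equation}\label{eq:coef}
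m=\E\Big[\frac{Y_T}{T}\Big]_{\delta=0},\qquad
\hat\Sigma=\E\Big[\frac{Y_TY_T^\top}{T}\Big]_{\delta=0},\qquad
\hat b=\partial_\delta\,\E\Big[\frac{Y_T}{T}\Big]_{\delta=0},
\end{equation}
and $\hat L^aV=\hat b\cdot\nabla V+\frac12\Tr(\hat\Sigma\nabla^2V)$. For $\varphi\in C_b^{2,\eta}$ with $0<\eta\le1$, Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:exp}
q^\delta_\varphi=\delta^{-1}m\cdot\nabla\varphi+\hat q_\varphi+O(\delta^\eta),\qquad
\hat q_\varphi:=r+\hat L^a\varphi-\beta\varphi,
\end{equation}
uniformly in $(x,a)$. The estimator is therefore consistent only if $m=0$ and $\hat\Sigma=\Sigma$.

The second condition concerns Brownian motion alone. Let $T_D$ be the exit time of $W$ from $D$, and set
\[
Z=W_{T_D}/\sqrt{T_D},\qquad K(D)=\E[ZZ^\top].
\]
Then $\hat\Sigma=\sigma K(\sigma^{-1}D)\sigma^\top$. If $T_D$ were replaced by an independent time, $Z$ would have the standard Gaussian density $\gamma$ and $K$ would be the identity.

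\subsection{Final algorithm: a duration-weighted critic}
We keep the target \eqref{eq:target} and the actor step, and fit the critic with the loss
\[
\sum_i U_i\,\big(Q_\theta(x_i,a_i)-y_{k,i}\big)^2 .
\]
This is the case $w=U$ of \eqref{eq:update}. The rate becomes a ratio of expectations,
\begin{equation}\label{eq:weighted}
q^\circ_V=r+\frac{\E[e^{-\beta U}V(X_U)]-V(x)}{\E U}.
\end{equation}
The learner needs no knowledge of the trigger or of $\E U$.

\section{Theoretical analysis}\label{sec:theory}
We begin with the probabilistic result on which the negative results rest.

\begin{theorem}[Exit inequality]\label{thm:exit}
Let $D\subset\R^d$ be a convex trigger.
\begin{enumerate}
\item[(a)] $Z$ has a density $f\gamma$, where $0\le f\le2$ and, for each $\theta\ge1$, $f(\theta y)\ge f(y)$ for almost every $y$.
\item[(b)] $d<\Tr K(D)<d+2$. The lower bound is the infimum in every dimension. The constant $2$ is approached by centered balls as $d\to\infty$.
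\item[(c)] If $D$ is symmetric, then $K(D)\succ I$ and $\Tr K(D)\ge d+\frac1{35}$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.} Time inversion expresses $f$ as a normal derivative of the probability $R(s,\xi)$ that Brownian motion ever leaves the cone $\{(s,\xi):\xi\in sD\}$. Comparison with a supporting half-space gives $\Delta\log R\ge0$ on the boundary. Two maximum principles carry this inside and yield $R(\theta s,\theta\xi)\le R(s,\xi)^\theta$. This proves (a), and the lower bound in (b) follows. The other bounds use Gaussian integration by parts in the endpoint of the path. \hfill$\square$

So every convex trigger distorts the covariance. For symmetric triggers, the total distortion $\Tr K-d$ lies between two positive absolute constants, whatever the shape and the dimension. The next two theorems show that the error survives in the learned value.

\begin{theorem}[Inconsistency of every convex trigger]\label{thm:incons}
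For every convex trigger $D$, every $\alpha\ge0$ and $\beta>0$, and all $b,\sigma$ satisfying Assumption~\ref{ass}, there is a reward $r$ satisfying Assumption~\ref{ass} such that
\[
\liminf_{\delta\to0}\|V_\delta-V^{(\alpha)}\|_\infty>0 .
\]
\end{theorem}

\begin{theorem}[The limit for symmetric triggers]\label{thm:limit}
Let $D$ be a symmetric convex trigger. Then $m=0$ and $\hat\Sigma\succ\Sigma$. Let $\hat V$ be the bounded solution of $\Q(\hat q_V)=0$. Then $\|V_\delta-\hat V\|_\infty=O(\delta^\eta)$ for some $\eta>0$. If $\alpha>0$, then
\[
\|V_\delta-\hat V\|_\infty+\|q^\delta_{V_\delta}-\hat q_{\hat V}\|_\infty=O(\delta^2).
\]
If $\sigma$ does not depend on $x$, then $\hat b=\hat\Sigma\Sigma^{-1}b$. If $d=1$ and $D=(-1,1)$, then for general $\sigma$,
\begin{equation}\label{eq:1d}
\hat L^a=\kappa L^a+\chi\,\sigma(\partial_x\sigma)\,\partial_x,\qquad
\kappa=2\mathsf G\approx1.832,\qquad \chi=\tfrac74\zeta(3)-\mathsf G\approx1.188,
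\end{equation}
where $\mathsf G$ is Catalan's constant.
\end{theorem}

\paragraph{Proof sketch.} The update is monotone. For Theorem~\ref{thm:incons} we touch $V_\delta$ from below at a point where either $m\ne0$ or $\Tr K>d$ makes the estimated rate too large. For Theorem~\ref{thm:limit} we insert $\hat V$, with a corrector, into the discrete equation. \hfill$\square$

We now turn to the weighted algorithm. Here $U$ may be any positive stopping time, and the stopping rule may depend measurably on $(x,a)$.

\begin{theorem}[Convergence with duration weights]\label{thm:repair}
Suppose that $u_*=\inf_{x,a}\E U>0$ and $\varepsilon=\sup_{x,a}\E[U^2]/\E U\le1/\beta$. For $w=U$ and $0<\tau\le\min(1,u_*)$, iteration \eqref{eq:update} converges geometrically from every bounded $Q_0$ to a limit $V^\circ+q^\circ_{V^\circ}$, and
\[
\|V^\circ-V^{(\alpha)}\|_\infty\le C\varepsilon^{\eta/2}.
\]
The constants $C,\eta>0$ do not depend on the stopping rule, and $\eta=1$ if $\alpha>0$.

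If $\alpha>0$ and $U$ is given by \eqref{eq:trigger} for a convex trigger, then $\|V^\circ-V^{(\alpha)}\|_\infty+\|q^\circ_{V^\circ}-q_{V^{(\alpha)}}\|_\infty$ is $O(\delta)$. It is $O(\delta^2)$ if the trigger is symmetric.
\end{theorem}

\begin{theorem}[Uniqueness of the weight]\label{thm:unique}
Let $\omega(t,z)$ be positive and continuous on $(0,\infty)\times\R^d$, with polynomial growth in $z$ for each $t$. Take $b=0$, $\sigma=I$, $U=\delta^2T$ and $w=\omega(T,Y_T)$, where $T$ is a stopping time of the rescaled path $Y$. Suppose that $q^w_\varphi\to q_\varphi$ pointwise as $\delta\to0$, for every $\varphi\in C_c^\infty$ and every positive $T$ taking at most two values. Then $\omega(t,z)=ct$ for a constant $c$.
\end{theorem}

\paragraph{Proof sketch.} Dynkin's formula holds at stopping times, so $q^\circ_V-r$ is an average of $L^aV-\beta V$ along the stopped path. Conversely, consistency forces $(\omega/t)z$ and $(\omega/t)(|z|^2-td)$ to solve the backward heat equation. This is possible only if $\omega/t$ is constant. \hfill$\square$

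\section{Examples}\label{sec:ex}
\subsection{The ranking of actions can be reversed everywhere}
Take $d=1$, $D=(-1,1)$, $\A=[-1,1]$ with Lebesgue measure, and any $\alpha,\beta>0$. Define
\[
\theta=\frac{\kappa}{\kappa+\beta}-\frac1{1+\beta}>0,\qquad
c=\frac12+\frac{\chi}{2\theta(\kappa+\beta)},\qquad
k(x)=\tfrac12\cos^2x+c\sin^2x,
\]
and consider
\[
\sigma^2=2+a\cos x,\qquad b=ca\sin x,\qquad r=-\cos x-a\Big(\frac{k(x)}{1+\beta}+\frac\theta4\Big).
\]
For $\varphi=-\cos x$ we have $L^a\varphi=\cos x+ak$, and \eqref{eq:1d} gives $\hat L^a\varphi=\kappa(\cos x+ak)-\frac\chi2a\sin^2x$. Let $c_0=\Q(a\theta/4)=\Q(-a\theta/4)$. Substitution shows that the two HJB equations are solved by $V^{(\alpha)}=\varphi/(1+\beta)+c_0/\beta$ and $\hat V=\varphi/(\kappa+\beta)+c_0/\beta$, with
\[
q_{V^{(\alpha)}}(x,a)=-\frac\theta4a-c_0,\qquad \hat q_{\hat V}(x,a)=+\frac\theta4a-c_0 .
\]
By Theorem~\ref{thm:limit}, the limiting CT-SAC policy puts its highest density on the worst action at every state. By Theorem~\ref{thm:repair}, the weighted algorithm recovers the optimal policy from the same transitions.

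\subsection{The role of the hypotheses}\label{sec:hyp}
The following statements are proved in Appendix~\ref{app:ex}.

\textbf{Convexity is needed.} There is a planar disc with four circular holes for which $\E[W_T/T]=0$ and $K=I$. Other such domains have $K\prec I$.

\textbf{Without symmetry, the matrix inequality fails.} There are planar convex triggers for which $K$ has an eigenvalue below $1$. So the lower bound in Theorem~\ref{thm:exit}(b) cannot be proved one direction at a time.

\textbf{Time-outs and minimum holding times do not remove the bias.} Let $T'=(T_D\vee t_1)\wedge t_2$ with $0\le t_1<t_2\le\infty$. Then $\E[|W_{T'}|^2/T']>d$ for every convex trigger when $t_1=0$, and for every symmetric convex trigger when $t_1>0$.

\section{Conclusion}
When the state determines the holding time, the Hamiltonian flow remains stable but its fixed point is biased. Neither a smaller threshold nor another convex shape removes the bias. Weighting the critic loss by duration does. Our results concern exact updates and smooth elliptic dynamics, and they do not conflict with results for independent clocks. We have identified the limit only for symmetric triggers. The constant $1/35$ is not sharp, and we conjecture that the best value is $2\mathsf G-1$, attained by the interval.

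\appendix

\section{Related works}\label{app:related}
\paragraph{Continuous-time reinforcement learning.} Rescaling the advantage by the time step goes back to Baird \cite{baird}. It was developed for deep learning in \cite{tallec} and for diffusions in \cite{jia}. Recent error bounds, including higher-order ones, use a fixed observation step \cite{mou,phibe,yao}. Random decision times are treated through independent holding times in \cite{nguyen} and through Poisson epochs in \cite{guo}. We know of no earlier analysis of the advantage-rate update at exit times.

\paragraph{Event-based sampling.} Threshold triggers are standard in control \cite{astrom}. In econometrics, the bias of reciprocal passage times was noted by Cho and Frees \cite{chofrees}. The closest earlier result is that of Andersen, Dobrev and Schaumburg \cite{ads}, who use the scalar factor $2\mathsf G$ to calibrate duration-based variance estimators. That constant in \eqref{eq:1d} is therefore not new. Endogenous times also affect the limit distribution of realized variance \cite{fukasawa,lmrzz}. For centered balls, $\Tr K>d$ is just Jensen's inequality. To our knowledge, Theorem~\ref{thm:exit} for general convex sets and its consequences for control are new.

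\paragraph{Borrowed techniques.} Normalizing by the mean holding time is Schweitzer's transformation for semi-Markov problems \cite{schweitzer}. It also underlies Markov chain approximation \cite{kd} and is implicit in the martingale conditions of \cite{jia}. Time inversion and tangent comparison are classical in boundary crossing \cite{lerche}. The maximum principle in Lemma~\ref{lem:ly} follows the method of Li and Yau \cite{liyau}, in a linear form close to \cite{bl}. The inequality $K\succeq I$ for symmetric sets is a short consequence of Anderson's theorem \cite{anderson}. We also use the touching argument of \cite{bs} and correctors in the manner of \cite{strang}.

\section{Preliminaries for theoretical analysis}\label{app:prelim}
We use the following standard regularity theory.

\begin{lemma}[Evans--Krylov and Schauder theory; \cite{krylov,tzz,gt}]\label{lem:reg}
Let $\bar L^a$ be diffusion generators whose coefficients satisfy Assumption~\ref{ass}. The equation $\Q(r+\bar L^aV-\beta V)=0$ has a unique bounded classical solution. It belongs to $C_b^{2,\eta}$ for some $\eta\in(0,1)$, and to $C_b^\infty$ if $\alpha>0$. For a single uniformly elliptic generator $\bar L$ with $C_b^\infty$ coefficients, $\beta-\bar L$ is a bijection of $C_b^\infty$.
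\end{lemma}

\subsection{Stability of the flow}
Write $q_V^w=r+JV-\lambda V$, where
\[
JV(x,a)=\frac{\E[w\,e^{-\beta U}V(X_U)/U]}{\E w},\qquad \lambda(x,a)=\frac{\E[w/U]}{\E w}.
\]
The kernel $J$ is nonnegative. Initial critics are bounded and Borel. When $\alpha=0$, value functions are taken upper semianalytic, as usual in dynamic programming.

\begin{lemma}\label{lem:flow}
Suppose that $\Lambda=\sup\lambda<\infty$ and $\E[wU]\le\E w/\beta$ for all $(x,a)$. Then $\beta/2\le\lambda-J1\le\beta$, and $\Q(q^w_V)=0$ has a unique bounded solution $V^w$. For every bounded $\varphi$,
\begin{equation}\label{eq:stab}
\|V^w-\varphi\|_\infty\le\tfrac2\beta\|\Q(q^w_\varphi)\|_\infty,\qquad
\|q^w_{V^w}-q^w_\varphi\|_\infty\le2\Lambda\|V^w-\varphi\|_\infty .
\end{equation}
If $0<\tau\le\min(1,1/\Lambda)$, then \eqref{eq:update} converges uniformly and geometrically to $V^w+q^w_{V^w}$.
\end{lemma}

\begin{proof}
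The bounds on $\lambda-J1$ follow from $\beta-\beta^2U/2\le(1-e^{-\beta U})/U\le\beta$. Let $\mathcal TV=V+\tau\Q(q_V^w)$ and $e=V-V'$. Since $\Q(q)-\Q(q')\le\sup_a(q-q')$,
\[
\mathcal TV-\mathcal TV'\le\sup_a\big((1-\tau\lambda)e+\tau Je\big)\le(1-\tau\beta/2)\|e\|_\infty .
\]
So $\mathcal T$ is a contraction. This gives $V^w$ and the first bound in \eqref{eq:stab}. The second follows from $J1\le\lambda$.

Set $V_0=0$ and $V_{k+1}=(1-\tau)V_k+\tau S_k$. The map $V\mapsto V+q^w_V$ is affine, so induction gives $Q_k=V_k+q^w_{V_k}+(1-\tau)^k(Q_0-r)$. Hence $\|V_{k+1}-\mathcal TV_k\|_\infty\le\tau(1-\tau)^k\|Q_0-r\|_\infty$, and both $V_k$ and $Q_k$ converge geometrically.
\end{proof}

\subsection{Small-threshold expansions}
Fix a convex trigger and a sufficiently small $\delta_0>0$. Call a function of $(\delta,x,a)$, $|\delta|\le\delta_0$, \emph{regular} if it and all its $(\delta,x)$-derivatives are bounded and jointly continuous.

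\begin{lemma}\label{lem:smooth}
The moments $\E[1/T]$ and $\E[T^2]$ are uniformly bounded. Let $h(y)=P(y)g(x+\delta y,a)$, where $P$ is a polynomial and $g(x,a)$ is regular. For each constant $c\ge0$, the functions
\[
\E\big[e^{-c\delta^2T}h(Y_T)/T\big]\qquad\text{and}\qquad \E\int_0^Te^{-c\delta^2t}h(Y_t)\,dt
\]
are regular. In particular, $m,\hat b,\hat\Sigma$ are regular. For small $\delta$, Lemma~\ref{lem:flow} applies to \eqref{eq:trigger} with $\Lambda=O(\delta^{-2})$, both for $w=1$ and for $w=U$.
\end{lemma}

\begin{proof}
For small $\delta$, $\mathcal G|y|^2$ is bounded below by a positive constant on $D$. So $\E T$ is bounded uniformly over starting points, and the Markov property bounds $\E[T^2]$. The exponential martingale inequality gives $\Pb(T\le t)\le Ce^{-c_1/t}$. This bounds $\E[1/T]\ge1/\E T$ and gives
\begin{equation}\label{eq:laplace}
\E e^{-\mu T}\le\Pb(T\le\mu^{-1/2})+e^{-\sqrt\mu}\le Ce^{-c_2\sqrt\mu}.
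\end{equation}

For $\mu\ge0$, let $v_\mu$ solve $(\mathcal G-\mu-c\delta^2)v_\mu=0$ in $D$, with $v_\mu=h$ on $\partial D$. In divergence form, $\mathcal G$ has a first-order coefficient of size $O(\delta)$. By Poincar\'e's inequality, the bilinear form is coercive on $H_0^1(D)$, uniformly for $\mu\ge0$ and $|\delta|\le2\delta_0$. The weak solution is smooth inside and continuous up to the Lipschitz boundary \cite[Chapter 8]{gt}. It\^o's formula then gives $v_\mu(0)=\E[e^{-(\mu+c\delta^2)T}h(Y_T)]$.

The form and the data depend smoothly on $(\delta,x)$ and continuously on $a$, so $v_\mu\in H^1(D)$ does too. Differentiate the equation in the parameters, and apply interior estimates and Sobolev embedding. This shows that $v_\mu(0)$ is regular, with $(\delta,x)$-derivatives of order $j$ bounded by $C_j(1+\mu)^{n_j}$. Now combine \eqref{eq:laplace} with the interpolation inequality $\|F\|_{C^j}\le C\|F\|_\infty^{1/2}\|F\|_{C^{2j}}^{1/2}$. Every derivative of $v_\mu(0)$ then has a bound that is integrable in $\mu$. Since $1/T=\int_0^\infty e^{-\mu T}d\mu$, the first function is regular.

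The second function is the value at $0$ of the solution of $(\mathcal G-c\delta^2)v=-h$ with zero boundary data. The same argument applies without the integral over $\mu$.
\end{proof}

\begin{lemma}\label{lem:exp}
Expansion \eqref{eq:exp} holds. For $\varphi\in C_b^\infty$, the rate $q^\circ_\varphi$ extends to a regular function equal to $q_\varphi$ at $\delta=0$. If $D$ is symmetric, then $m=0$, the rate $q^\delta_\varphi$ extends to a regular function equal to $\hat q_\varphi$ at $\delta=0$, and both extensions are even in $\delta$.
\end{lemma}

\begin{proof}
We have $q_\varphi^\delta=r+\Gamma/\delta^2$, where $\Gamma=\E[(e^{-\beta\delta^2T}\varphi(x+\delta Y_T)-\varphi(x))/T]$. Since $Y_T$ is bounded, Taylor's formula and the moment bounds give
\[
\Gamma=\delta\,\nabla\varphi\cdot\E[Y_T/T]+\tfrac{\delta^2}2\Tr\big(\nabla^2\varphi\;\E[Y_TY_T^\top/T]\big)-\beta\delta^2\varphi+O(|\delta|^{2+\eta}).
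\]
Expanding the two expectations by Lemma~\ref{lem:smooth} proves \eqref{eq:exp}. By Dynkin's formula,
\[
q^\circ_\varphi=r+\frac1{\E T}\,\E\int_0^Te^{-\beta\delta^2t}(L^a\varphi-\beta\varphi)(x+\delta Y_t)\,dt,
\]
which is regular and equals $q_\varphi$ at $\delta=0$.

By \eqref{eq:G}, $-Y$ at parameter $\delta$ has the law of $Y$ at parameter $-\delta$. If $D=-D$, it follows that $m=0$ and that $\Gamma$ and $q^\circ_\varphi$ are even. As $\Gamma$ is regular, even and zero at $\delta=0$, the quotient $\Gamma/\delta^2$ is regular.
\end{proof}

\begin{lemma}[Correctors]\label{lem:corr}
Let $\alpha>0$, and consider rates $q^w$ indexed by $\delta$ that satisfy Lemma~\ref{lem:flow} with $\Lambda=O(\delta^{-2})$. Suppose that for each $\varphi\in C_b^\infty$, $q^w_\varphi$ is regular and equals $\bar q_\varphi=r+\bar L^a\varphi-\beta\varphi$ at $\delta=0$, with $\bar L^a$ as in Lemma~\ref{lem:reg}. Let $\Q(\bar q_{\bar V})=0$. Then
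\[
\|V^w-\bar V\|_\infty+\|q^w_{V^w}-\bar q_{\bar V}\|_\infty=O(\delta).
\]
If the rates are even in $\delta$, the bound is $O(\delta^2)$.
\end{lemma}

\begin{proof}
Put $\varphi_\delta=\bar V+\delta\psi_1+\delta^2\psi_2$ with $\psi_j\in C_b^\infty$. The residual $F=\Q(q^w_{\varphi_\delta})$ is regular and vanishes at $\delta=0$. Let $\bar L$ be the average of $\bar L^a$ under the density $\exp(\bar q_{\bar V}/\alpha)$. For $j=1,2$, the coefficient of $\delta^j$ in $F$ is $(\bar L-\beta)\psi_j+h_j$. Here $h_j\in C_b^\infty$ depends only on $\bar V$ and the earlier correctors. Lemma~\ref{lem:reg} lets us cancel both coefficients, so $F=O(\delta^3)$. In the even case $h_1=0$ and $\psi_1=0$, so $F$ is even and $F=O(\delta^4)$. Apply \eqref{eq:stab} with $\varphi=\varphi_\delta$. Finally, $\varphi_\delta-\bar V$ and $q^w_{\varphi_\delta}-\bar q_{\bar V}$ are $O(\delta)$, and $O(\delta^2)$ in the even case.
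\end{proof}

\section{Proof of the exit inequality (Theorem~\ref{thm:exit})}\label{app:exit}
In this appendix $T=T_D$, and $\|y\|=\inf\{s>0:y\in sD\}$ is the gauge of $D$. The gauge is convex, positively homogeneous and comparable to $|y|$.

\subsection{A Li--Yau inequality in inverted time}
Assume first that $\partial D$ is smooth. For $z\in\partial D$, let $n$ be the outer unit normal and put $\ell=n\cdot z>0$. Let $B$ be a standard Brownian motion. For $s>0$ and $\|\xi\|\le s$, define
\[
R(s,\xi)=\Pb\big(\xi+B_t\notin(s+t)D\text{ for some }t\ge0\big)>0 .
\]
We will repeatedly use that a scalar Brownian motion crosses the line $c_1+c_2t$, with $c_1,c_2>0$, with probability $e^{-2c_1c_2}$. Since $D$ lies in the half-space $\{n\cdot y<\ell\}$, this gives
\begin{equation}\label{eq:half}
R(s,sz-hn)\ge e^{-2\ell h}\qquad\text{for small }h>0 .
\end{equation}
The function $R$ solves $\mathcal LR=0$, where $\mathcal L=\partial_s+\frac12\Delta_\xi$, and attains the value $1$ continuously on the lateral boundary $\|\xi\|=s$. It is smooth up to that boundary by parabolic regularity.

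Let $\rho=s-\|\xi\|$. For each $s_0>0$ there are $C,c>0$ such that
\begin{equation}\label{eq:decay}
R+|\partial_sR|+|\nabla R|+|\nabla^2R|\le Ce^{-c\rho}\qquad(s\ge s_0).
\end{equation}
Indeed, leaving the cone requires $\|B_t\|\ge\rho+t$ for some $t$. Then a signed coordinate of $B$ crosses a line $c'(\rho+t)$, which bounds $R$. Interior estimates bound the derivatives for large $\rho$. For bounded $\rho$ we also use boundary Schauder estimates. These are uniform for $s\ge s_0$: by homogeneity, on $\|\xi\|\ge s_0/2$ the defining function $\rho$ has bounded derivatives of every positive order, and $|\nabla_\xi\rho|$ is bounded below.

Set $g(s,z)=n\cdot\nabla R(s,sz)$. From $R\le1$ and \eqref{eq:half},
\begin{equation}\label{eq:g}
0\le g\le2\ell .
\end{equation}
On the boundary $\nabla R=gn$. Differentiating $R(s,sz)=1$ in $s$ gives $\partial_sR=-\ell g$. Hence, with $\mathcal E=s\partial_s+\xi\cdot\nabla$,
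\begin{equation}\label{eq:bdry}
\mathcal ER=0,\qquad \Delta R=2\ell g\qquad\text{on }\|\xi\|=s .
\end{equation}

\begin{lemma}\label{lem:ly}
For $\theta\ge1$ we have $R(\theta s,\theta\xi)\le R(s,\xi)^\theta$. Consequently $g(s,z)$ is nondecreasing in $s$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$ and define
\[
v=\epsilon+(1-\epsilon)R,\qquad A=v\,\Delta\log v=\Delta v-\frac{|\nabla v|^2}{v},\qquad F=\mathcal Ev-v\log v .
\]
We have $\mathcal Lv=0$, so $\mathcal L\log v=-\frac12|\nabla\log v|^2$. Applying $\Delta$ to this equation gives
\[
\mathcal L(\Delta\log v)=-\nabla\log v\cdot\nabla\Delta\log v-|\nabla^2\log v|^2,
\]
with the Frobenius norm in the last term. Also $\mathcal L(\mathcal Ev)=\frac12\Delta v$ and $\mathcal L(v\log v)=|\nabla v|^2/(2v)$. Therefore
\begin{equation}\label{eq:LA}
\mathcal LA=-v\,|\nabla^2\log v|^2\le0,\qquad \mathcal LF=\tfrac12A .
\end{equation}
On the lateral boundary $v=1$, and \eqref{eq:g} and \eqref{eq:bdry} give
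\[
A=(1-\epsilon)g\,\big(2\ell-(1-\epsilon)g\big)\ge0,\qquad F=0 .
\]
Since $v\ge\epsilon$, \eqref{eq:decay} gives $|A|\le C_\epsilon e^{-c\rho}$ and $|F+\epsilon\log\epsilon|\le C_\epsilon(1+s)e^{-c\rho}$.

Run $P_t=(s+t,\xi+B_t)$ from an interior point, and let $\zeta\le\infty$ be its hitting time of the lateral boundary. We have $\rho(P_t)\ge t-\|B_t\|$, and this is at least $t/2$ outside an event whose probability is exponentially small in $t$. Thus
\begin{equation}\label{eq:escape}
\E\big[(1+s+t)e^{-c\rho(P_t)};\,\zeta>t\big]\longrightarrow0\qquad(t\to\infty).
\end{equation}
The functions $A$ and $F$ are bounded along $P$ up to time $t\wedge\zeta$. It\^o's formula, with localization, and \eqref{eq:LA} give $A(s,\xi)\ge\E A(P_{t\wedge\zeta})$. By the boundary sign and \eqref{eq:escape}, $A\ge0$ everywhere. So $\mathcal LF\ge0$, and in the same way
\[
F(s,\xi)\le\limsup_{t\to\infty}\E F(P_{t\wedge\zeta})\le\epsilon\log(1/\epsilon).
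\]
Letting $\epsilon\to0$ yields $\mathcal E\log R\le\log R$. This says that $\theta^{-1}\log R(\theta s,\theta\xi)$ is nonincreasing in $\theta$, which is the first claim.

For the second, take $\xi=sz-hn$ and let $h\downarrow0$. The inequality reads $1-\theta h\,g(\theta s,z)\le1-\theta h\,g(s,z)+o(h)$.
\end{proof}

\subsection{Part (a) and the lower bound}
Let $p(t,y)=t^{-d/2}\gamma(y/\sqrt t)$, and let $p_D(t,y)$ be the density of $W_t$ on $\{T>t\}$. The process $B_s=sW_{1/s}$ is a Brownian motion, and $T>t$ exactly when $B_s\in sD$ for all $s\ge1/t$. By the Markov property of $B$,
\[
p_D(t,y)=p(t,y)\big(1-R(1/t,y/t)\big).
\]
For smooth $D$, Green's formula gives the joint exit law
\[
\Pb(T\in dt,\,W_T\in dz)=-\tfrac12\,\partial_np_D(t,z)\,dt\,dS(z)=\frac{p(t,z)}{2t}\,g(1/t,z)\,dt\,dS(z).
\]
The substitution $y=z/\sqrt t$ has $dy=\frac12t^{-d/2-1}\ell\,dt\,dS(z)$. So $Z$ has density $f\gamma$ with
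\[
f(\sqrt s\,z)=g(s,z)/\ell .
\]
Now \eqref{eq:g} and Lemma~\ref{lem:ly} prove (a) for smooth $D$.

A general convex trigger is an increasing union of smooth ones $D_j$. By continuity of paths, $T_{D_j}\uparrow T$ and $Z_j\to Z$ almost surely. Take a weak-$*$ limit point $f$ of the $f_j$ in $L^\infty$. Then $Z$ has density $f\gamma$, and the inequalities in (a) pass to the limit.

Under $\gamma$, radius and direction are independent. Apply Chebyshev's association inequality on each ray. For any bounded $h$ that is nondecreasing along rays in the sense of (a), this gives
\begin{equation}\label{eq:cheb}
\int(|y|^2-d)\,h(y)\gamma(y)\,dy\ge0,
\end{equation}
with equality only if $h$ is almost everywhere a function of the direction. Taking $h=f$ gives $\Tr K\ge d$. If equality held, $|Z|^2$ would have the $\chi^2_d$ law, so $\Pb(|Z|\le\epsilon)$ would be of order $\epsilon^d$. But $|Z|\le\epsilon$ forces $T\ge c/\epsilon^2$, and $T$ has an exponential tail because $D$ is bounded. Hence $\Tr K>d$.

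\subsection{The upper bound and sharpness}
Let $\Xi_t=W_tW_t^\top-tI$, which is a martingale, and let $M=\max_{t\le1}\|W_t\|$. All positive and negative moments of $M$ are finite. Write $1/T=\int_T^\infty t^{-2}dt$. Optional stopping and Brownian scaling give
\begin{equation}\label{eq:rep}
K-I=\E\frac{\Xi_T}{T}=\int_0^\infty\E[\Xi_t;\,T\le t]\frac{dt}{t^2}
=2\int_0^\infty\E[\Xi_1;\,M\ge x]\frac{dx}{x}=2\,\E[\Xi_1\log M].
\end{equation}
The last step uses $\E\Xi_1=0$.

Decompose $W_t=W^0_t+tN$ on $[0,1]$, where $N=W_1$ is independent of the bridge $W^0$. The function $M_\theta=\max_{t\le1}\|W_t^0+\theta tN\|$ is convex in $\theta$, and $M_1=M$. Let $\dot M=N\cdot\nabla_NM$ be its derivative at $\theta=1$, which exists almost surely. Convexity and the triangle inequality give
\begin{equation}\label{eq:Mdot}
M-M_0\le\dot M\le\|N\|\le M .
\end{equation}
For a fixed bridge, $M$ is Lipschitz in $N$ and bounded away from zero. Gaussian integration by parts in $N$ therefore gives
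\begin{equation}\label{eq:ibp}
\E[(|N|^2-d)\Psi(M)]=\E[\Psi'(M)\dot M]
\end{equation}
for $\Psi=\log$ and for $\Psi=\min(\cdot,4)$. Since $\|W_1\|<M$ with positive probability,
\[
\Tr K-d=2\,\E[\dot M/M]\le2\,\E[\|W_1\|/M]<2 .
\]

For sharpness of the lower bound, let $D_j=\{y:y_1<1,\ |y|<j\}$. By (a), the variables $|Z_j|^2$ are uniformly integrable. They converge to the corresponding variable for the half-space. Its mean is $\E[1/T]+d-1=d$, because the reciprocal hitting time of $1$ has the $\chi_1^2$ law.

For the unit ball, $\Tr K=\E[1/T]$ and $1/\E e^{-\mu T}=\sum_{j\ge0}(\mu/2)^j/(j!\,(d/2)_j)$, where $(\cdot)_j$ is the rising factorial. So $e=Td-1$ has mean $0$, variance $2/(d+2)$ and third moment $16/((d+2)(d+4))$. From $1/(1+e)\ge1-e+e^2-e^3$,
\[
\Tr K-d\ge\frac{2d}{d+2}-\frac{16d}{(d+2)(d+4)}\longrightarrow2 .
\]

\subsection{Symmetric triggers}
Now $\{M<x\}$ is a symmetric convex set of paths. Anderson's theorem \cite{anderson} states that the centered Gaussian measure of such a set does not increase as the set is translated outward along a ray. By the Cameron--Martin formula, $\mu\mapsto\E[e^{\mu\cdot W_1-|\mu|^2/2};M<x]$ is therefore maximal at $\mu=0$. Its Hessian there is $\E[\Xi_1;M<x]$. Hence
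\begin{equation}\label{eq:and}
\E[\Xi_1;\,M\ge x]=-\E[\Xi_1;\,M<x]\succeq0\qquad\text{for all }x>0 .
\end{equation}
For small $x$, the event $M<x$ has positive probability and forces $|W_1|\le1/2$, so the matrix in \eqref{eq:and} is positive definite. By \eqref{eq:rep}, $K\succ I$.

The matrix $K$ is invariant under dilation of $D$, so we may assume $\E M=1$. By \eqref{eq:and}, replacing $1/x$ by $\frac14\mathbf 1_{x\le4}$ in \eqref{eq:rep} can only decrease the trace. Then \eqref{eq:ibp} and \eqref{eq:Mdot} give
\begin{equation}\label{eq:gap}
\Tr K-d\ge\tfrac12\E[(|N|^2-d)\min(M,4)]=\tfrac12\E[\dot M;M<4]
\ge\tfrac12\big(1-\E M_0-\E[M;M\ge4]\big).
\end{equation}

Let $\varsigma=\max_{|y|=1}\|y\|$. There is a vector $\nu$ with $|\nu|=\varsigma$ and $|\nu\cdot y|\le\|y\|$ for all $y$. Thus $1=\E M\ge\E\max_{t\le1}|\nu\cdot W_t|=\varsigma\sqrt{\pi/2}$. The functional $M$ is $\varsigma$-Lipschitz in the Cameron--Martin norm, so Gaussian concentration gives $\Pb(M\ge1+x)\le e^{-\pi x^2/4}$. Hence
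\[
\E[M;M\ge4]\le\big(4+\tfrac2{3\pi}\big)e^{-9\pi/4}<0.004 .
\]
Since $M$ is even, its first Wiener chaos vanishes. The Poincar\'e inequality then improves by a factor $2$, and $\operatorname{Var}M\le\varsigma^2/2\le1/\pi$.

It remains to bound $\E M_0$. The pair $(W^0_t,W^0_{1-t})_{t\le1/2}$ has the law of two independent Brownian motions conditioned to meet at time $1/2$. The unconditioned pair is this pair plus an independent centered Gaussian process. By Jensen's inequality and scaling, $\E M_0\le2^{-1/2}\E\max(M,M')$, where $M'$ is an independent copy of $M$. If $\phi$ is the quantile function of $M$, then Cauchy--Schwarz gives
\[
\E\max(M,M')=1+\int_0^1(2t-1)(\phi(t)-1)\,dt\le1+\sqrt{\operatorname{Var}M/3}.
\]
So $\E M_0\le2^{-1/2}(1+(3\pi)^{-1/2})<0.938$. By \eqref{eq:gap}, $\Tr K-d>0.029>1/35$. \hfill$\square$

\section{Proofs for the unweighted critic (Theorems~\ref{thm:incons} and~\ref{thm:limit})}
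\subsection{Proof of Theorem~\ref{thm:incons}}
\paragraph{Step 1: a test function.} Choose $(x_0,a_0)$ and $\varphi\in C_c^\infty$ as follows.
\begin{itemize}
\item If $m\not\equiv0$, choose $m(x_0,a_0)\neq0$ and $\nabla\varphi(x_0)=m(x_0,a_0)$.
\item If $m\equiv0$, choose any $(x_0,a_0)$, with $\nabla\varphi(x_0)=0$ and $\nabla^2\varphi(x_0)=\Sigma(x_0,a_0)^{-1}$. At that point $(\hat L^a-L^a)\varphi=\frac12(\Tr K(\sigma^{-1}D)-d)$, which is positive by Theorem~\ref{thm:exit}(b).
\end{itemize}
Let $\vartheta(x)=|x-x_0|^4/(1+|x-x_0|^4)$ and $\psi=\varphi-\vartheta$. In both cases, \eqref{eq:exp} and continuity give $c>0$ and a neighborhood $O\times\A_0$ of $(x_0,a_0)$ such that
\[
q^\delta_\psi-q_\varphi\ge c\quad\text{on }O\times\A_0\quad\text{for all small }\delta .
\]
This difference does not involve $r$.

\paragraph{Step 2: the reward.} Let $h(a)=c_j-j\operatorname{dist}(a,a_0)$, with $c_j$ chosen so that $\Q(h)=0$. Since $da$ has full support, for large $j$ the aggregate of $h$ over $\A_0$ alone is at least $-c/2$. Set $r=\beta\varphi-L^a\varphi+h$. Then $q_\varphi=h$, so $V^{(\alpha)}=\varphi$. By Step 1, $\Q(q_\psi^\delta)\ge c/2$ on $O$.

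\paragraph{Step 3: comparison.} Fix $\epsilon>0$ so small that $\{\vartheta\le3\epsilon\}\subset O$ and $(\beta+1)\epsilon<c/2$. Suppose that $\|V_\delta-\varphi\|_\infty\le\epsilon$ for some small $\delta$. Let $e=V_\delta-\psi$ and $e_*=\inf e\in[-\epsilon,\epsilon]$. Choose $x$ with $e(x)\le e_*+\epsilon\min(1,1/\Lambda)$. Then $\vartheta(x)\le3\epsilon$, so $x\in O$. At this point, for every action,
\[
q^\delta_{V_\delta}-q_\psi^\delta=Je-\lambda e(x)\ge-(\lambda-J1)e_*-\epsilon\ge-(\beta+1)\epsilon .
\]
Hence $0=\Q(q^\delta_{V_\delta})(x)\ge c/2-(\beta+1)\epsilon>0$, a contradiction. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:limit}}
Lemma~\ref{lem:exp} gives $m=0$, and Theorem~\ref{thm:exit}(c) gives $\hat\Sigma\succ\Sigma$. By Lemma~\ref{lem:smooth}, Lemma~\ref{lem:reg} applies to $\hat L^a$, so $\hat V\in C_b^{2,\eta}$. By \eqref{eq:exp}, $\Q(q^\delta_{\hat V})=O(\delta^\eta)$, and \eqref{eq:stab} gives the first rate. For $\alpha>0$, apply Lemmas~\ref{lem:exp} and~\ref{lem:corr}.

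Suppose that $\sigma$ does not depend on $x$, and put $\mu=\sigma^{-1}b(x,a)$. The Girsanov density of the stopped path, relative to $\delta=0$, has derivative $\mu\cdot W_T$ at $\delta=0$. Exponential moments of $T$ justify differentiation under the expectation. So $\hat b=\sigma\E[W_TW_T^\top/T]\mu=\hat\Sigma\Sigma^{-1}b$.

Finally let $d=1$ and $D=(-1,1)$. We may take $\sigma>0$. Evaluate $b$, $\sigma$ and $\sigma'=\partial_x\sigma$ at $(x,a)$. For a Laplace variable $\mu>0$, put $s=\sqrt{2\mu}/\sigma$, so that $d\mu=\sigma^2s\,ds$. Expanding in powers of $e^{-s}$ gives
\[
\int_0^\infty\frac{s\,ds}{\cosh s}=2\mathsf G,\qquad\int_0^\infty\frac{s^2\,ds}{\sinh s}=\frac72\zeta(3).
\]
At $\delta=0$ we have $\E e^{-\mu T}=1/\cosh s$ and $Y_T^2=1$. Integrating in $\mu$ gives $\hat\Sigma=2\mathsf G\sigma^2$.

Next expand $\E_y[e^{-\mu T}Y_T]=v_0(y)+\delta v_1(y)+O(\delta^2)$. Then $v_0=\sinh(sy)/\sinh s$ and
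\[
s^2v_1-v_1''=\frac2{\sigma^2}\big(bv_0'+\sigma\sigma'yv_0''\big),\qquad v_1(\pm1)=0 .
\]
The Green function with pole at $0$ is $\sinh(s(1-|y|))/(2s\cosh s)$. We use
\[
\int_0^1\sinh(s(1-y))\cosh(sy)\,dy=\frac{\sinh s}2,\qquad
\int_0^1y\sinh(s(1-y))\sinh(sy)\,dy=\frac14\Big(\cosh s-\frac{\sinh s}s\Big)
\]
to obtain
\[
\sigma^2v_1(0)=\frac b{\cosh s}+\frac{\sigma\sigma'}2\Big(\frac s{\sinh s}-\frac1{\cosh s}\Big).
\]
Integrating in $\mu$ gives $\hat b=2\mathsf Gb+(\frac74\zeta(3)-\mathsf G)\sigma\sigma'$, which is \eqref{eq:1d}. \hfill$\square$

\section{Proofs for the weighted critic (Theorems~\ref{thm:repair} and~\ref{thm:unique})}
\subsection{Proof of Theorem~\ref{thm:repair}}
For $w=U$ we have $\Lambda=1/u_*$, so Lemma~\ref{lem:flow} gives convergence. Let $V=V^{(\alpha)}$ and $g=L^aV-\beta V$. By Lemma~\ref{lem:reg}, $g$ is bounded and $\eta$-H\"older in $x$, uniformly in $a$, with $\eta=1$ if $\alpha>0$. Put $X^*=\sup_{t\le U}|X_t-x|$. Dynkin's formula gives
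\[
|q^\circ_V-q_V|=\frac1{\E U}\Big|\E\int_0^U\big(e^{-\beta t}g(X_t,a)-g(x,a)\big)dt\Big|
\le C\,\frac{\E[U^2]+\E[U(X^*)^\eta]}{\E U}.
\]
Doob's inequality gives $\E[(X^*)^2]\le C(\E U+\E[U^2])\le C'\E U$. By Cauchy--Schwarz, $\E[UX^*]\le C\sqrt\varepsilon\,\E U$. Jensen's inequality for the probability measure $(U/\E U)\,d\Pb$ then gives $\E[U(X^*)^\eta]\le C\varepsilon^{\eta/2}\E U$. Since $\Q(q_V)=0$, we obtain $\|\Q(q_V^\circ)\|_\infty\le C\varepsilon^{\eta/2}$, and \eqref{eq:stab} proves the bound. The rates for convex triggers follow from Lemmas~\ref{lem:exp} and~\ref{lem:corr}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:unique}}
Here $Y$ is a standard Brownian motion. Put $\phi=\omega/t$. Taylor expansion gives
\[
\E[w]\,(q^w_\varphi-q_\varphi)=\delta^{-1}\nabla\varphi\cdot\E[\phi(T,Y_T)Y_T]
+\tfrac12\Tr\big(\nabla^2\varphi\;\E[\phi(T,Y_T)(Y_TY_T^\top-TI)]\big)+o(1).
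\]
So $\E\Psi(T,Y_T)=0$ for each of the functions $\Psi=\phi z_i$ and $\Psi=\phi\,(|z|^2-td)$.

Fix $0<s<t$ and a Borel set $O$. Let $T=s$ if $Y_s\in O$, and $T=t$ otherwise. Subtracting the identity for the constant time $t$ gives $\E[\Psi(s,Y_s)-\Psi(t,Y_t);Y_s\in O]=0$. By continuity, $\Psi(s,z)=\E\Psi(t,z+Y_{t-s})$ for all $z$. Thus each $\Psi$ is smooth and is annihilated by $\mathcal L=\partial_t+\frac12\Delta$. The factors $z_i$ and $|z|^2-td$ have no common zero, so $\phi$ is smooth too. The equations read
\[
z\,\mathcal L\phi+\nabla\phi=0,\qquad(|z|^2-td)\,\mathcal L\phi+2z\cdot\nabla\phi=0 .
\]
Substituting the first into the second gives $(|z|^2+td)\mathcal L\phi=0$. Hence $\mathcal L\phi=0$ and $\nabla\phi=0$, so $\phi$ is constant. \hfill$\square$

\section{Proofs for Section~\ref{sec:hyp}}\label{app:ex}
\paragraph{The perforated disc.} From the planar disc of radius $j\ge2$, remove the closed discs of radius $\rho\le1/2$ centered at $\pm e_1,\pm e_2$. By symmetry, $\E[W_T/T]=0$ and $K=k(\rho,j)I$. Let $T_j$ be the exit time of the large disc and $H_\rho$ the hitting time of the holes. Then
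\[
|Z|^2\le\frac4{H_\rho}+\frac{j^2}{T_j}\,\mathbf 1_{\{T_j<H_\rho\}} .
\]
The variable $1/H_\rho$ is dominated by the integrable variable $1/H_{1/2}$. Points are polar, so $H_\rho\to\infty$ as $\rho\to0$. Also $H_\rho$ is almost surely continuous at each fixed $\rho>0$. So $k(\cdot,j)$ is continuous. As $\rho\to0$ it tends to the value for the full disc, which exceeds $1$.

Now fix $\rho$ with $\E[4/H_\rho]<1$. The law of $j^2/T_j$ does not depend on $j$, and $\Pb(T_j<H_\rho)\to0$ as $j\to\infty$ by recurrence. So $k(\rho,j)<1$ for large $j$. By continuity, some smaller radius gives $k=1$.

\paragraph{The quadrant.} Let $D=\{y_1<1,\ y_2<1\}$, and let $T_i$ be the hitting time of $1$ by coordinate $i$. Optional stopping gives
\[
\E[W^i_t;T_i>t]=-\Pb(T_i\le t),\qquad \E[(W^i_t)^2-t;T_i>t]=-\E[1-T_i;T_i\le t].
\]
Insert these into $K-I=-\int_0^\infty\E[\Xi_t;T>t]\,t^{-2}dt$, which follows as in \eqref{eq:rep}. Write $1/T_i=N_i^2$ with independent standard normal variables, and use polar coordinates. This gives
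\[
K_{11}-1=\E\big[(1-N_1^{-2})(N_1^2-N_2^2)^+\big]=\tfrac4\pi-1,\qquad
K_{12}=-\E\min(N_1^2,N_2^2)=\tfrac2\pi-1 .
\]
The eigenvalue in the direction $(1,1)$ is $6/\pi-1<1$. By the uniform integrability supplied by Theorem~\ref{thm:exit}(a), the intersection of $D$ with a large disc also has an eigenvalue below $1$.

\paragraph{Time-outs and minimum holding times.} The argument for \eqref{eq:rep} gives
\[
\E[\Xi_{T'}/T']=\int_{t_1}^{t_2}\E[\Xi_t;\,T\le t]\,\frac{dt}{t^2}.
\]
If $t_1=0$, the trace equals $\E[(|Z|^2-d)(1-T/t_2)^+]$. The case $t_2=\infty$ is Theorem~\ref{thm:exit}(b). Otherwise, use $T=\|Z\|^{-2}$ and apply \eqref{eq:cheb} to $h(y)=f(y)(1-\|y\|^{-2}/t_2)^+$. This function is nondecreasing along rays. It vanishes near $0$ but not almost everywhere, so the inequality is strict.

If $D$ is symmetric, put $h(y)=\Pb(M\ge t^{-1/2}\mid W_1=y)$. By Anderson's theorem, $h$ is nondecreasing along rays. It is less than $1$ near $0$ and equal to $1$ for large $|y|$. By \eqref{eq:cheb}, the integrand has positive trace for every $t$. \hfill$\square$

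\end{document}
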